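# A Square-Root Law for the Number of Ordered Subsets in Accelerated X-Ray CT Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combining $M$ ordered subsets (OS) with momentum appears to improve the $O(1/k^2)$ rate of statistical X-ray computed tomography (CT) reconstruction by a factor of $M^2$, until $M$ is too large and the iteration breaks down. We determine how large $M$ can be. For any regularized least-squares problem, we give a deterministic, convergent variant of the OS linearized augmented Lagrangian method (OS-LALM) with error $\tilde O(1/(Mk)^2)$ after $k$ passes, provided that the cumulative imbalance of the subsets is small. The regularizer may be any closed convex function. For axial and helical cone-beam scans with $V$ views, the condition holds up to $M\approx\sqrt V$, apart from logarithms, at every voxel size. In a parallel-beam model, no algorithm of the usual span type improves the rate by a factor larger than order $V$. In that model we also analyze the original OS-LALM with quadratic regularization. It is stable and fully accelerated for $M\le c\sqrt V$ in golden-ratio order, and no order keeps it stable for all penalty parameters once $M>2\sqrt V$. Sequential order, random reshuffling, and Nesterov's method in any order can all diverge at $M\approx V^{1/3}$.

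## I. Introduction

The cost of statistical CT reconstruction is dominated by passes through the projection data. OS methods [1], [2] update the image $M$ times per pass, each time using one subset of the views. Kim *et al.* [3] combined OS with Nesterov's momentum. Nien and Fessler [4] combined it with a linearized augmented Lagrangian (AL) method whose penalty parameter decreases. In experiments, both behave at first as if subset gradients were exact, which suggests an error of order $1/(Mk)^2$ after $k$ passes. Both become unstable for large $M$. The rule in [4], about 40 views per subset for axial scans, is empirical. That paper leaves open the analysis for $M>1$ and the rate of its continuation scheme.

Existing theory does not explain this speed. Relaxation restores convergence by slowing the iteration [5], and general gradient errors accumulate in fast gradient methods [6], [7]. For smooth problems, gradient sliding [8] can exploit subset Hessians that lie within $\delta$ of the full Hessian. It gives the full acceleration if $\delta\lesssim M^{-2}$, which for CT means $M\lesssim V^{1/3}$. Randomized methods with independent sampling and variance reduction [9], [10] reach $\tilde O(1/(Vk^2))$ in expectation, but their analysis does not apply to a fixed order. Periodic data can also destabilize momentum through parametric resonance [11].

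In this paper, we obtain the full acceleration under the condition $\delta\lesssim M^{-1}$, apart from logarithms, where $\delta$ now bounds the partial sums of the Hessian errors. We verify this condition for cone-beam CT up to $M\approx\sqrt V$. A fixed order therefore attains, in the worst case, the rate that randomized methods attain in expectation. We prove a matching lower bound for the Radon transform itself. We then locate the resonances of the published algorithms. This separates OS-LALM from Nesterov's method, and a good fixed order from random reshuffling, by a power of $V$.

Section II describes the algorithms and scanner models. Section III presents the convergent algorithm. Section IV determines the number of subsets, and Section V concludes. Proofs are in the supplementary material.

## II. Background

### A. Ordered subsets with momentum

Consider

$$\hat x\in\arg\min_x\{\Psi(x)\triangleq\ell(x)+h(x)\},\qquad \ell=\frac1M\sum_{m=0}^{M-1}\ell_m,\tag{1}$$

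where the $\ell_m$ are convex quadratics and $h$ is closed, proper and convex. We assume that a minimizer exists, and scale the problem so that $H\triangleq\nabla^2\ell\preceq I$.

An *order* is an $M$-periodic sequence $\sigma(t)$ that visits every subset. Write $H_t=\nabla^2\ell_{\sigma(t)}$ and $G_t=\nabla\ell_{\sigma(t)}(x_t)$. With $0<\rho\le1$ and $g_0=G_0$, OS-LALM [4] is

$$x_{t+1}=\operatorname{prox}_{h/\rho}\big(x_t-G_t-(\rho^{-1}-1)g_t\big),\qquad g_{t+1}=\frac{\rho G_{t+1}+g_t}{1+\rho}.\tag{2}$$

Downward continuation, without restarts or a lower bound on $\rho$, uses

$$\rho_0=1,\qquad \rho_t=\frac{\pi}{t+1}\sqrt{1-\Big(\frac{\pi}{2t+2}\Big)^2}.\tag{3}$$

By *OS+momentum* we mean $y_t=\operatorname{prox}_h(x_t-G_t)$ and $x_{t+1}=y_t+(1-\rho)(y_t-y_{t-1})$.

We measure subset balance by the *cumulative imbalance*

$$\delta\triangleq\max_t\|S_t\|,\qquad S_t\triangleq\sum_{u=0}^t(H_u-H).\tag{4}$$

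Partial sums of gradient errors play a related role for unaccelerated methods in [12].

The *sequential* order is $\sigma(t)=t\bmod M$. When $M$ is a power of two, the *bit-reversal* order [13] reverses the binary digits of $t\bmod M$. An order is *Diophantine* if $\sigma(t)=\nu t\bmod M$, where $\nu/M$ is a reduced fraction with partial quotients at most 5. Examples are $7/24$, $11/40$, and ratios of consecutive Fibonacci numbers, which give the golden-ratio order [14].

Below, $c,C>0$ and the constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

### B. Scanner models

There are $V=Ms$ views, and subset $m$ contains the $s$ views $v\equiv m\pmod M$. Both models have a continuous detector.

*Cone-beam model.* Images lie in any closed subspace of $L^2(\Omega)$, such as a voxel space, where $\Omega\subset\mathbb R^3$ is bounded and open. The source follows a unit-speed $C^1$ curve $a(\tau)$ of finite length. We make two assumptions, both satisfied by axial and helical scans:

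- Almost every plane meets the curve at most $K_0$ times.
- For each $\tau$ there is a unit vector $e_3\perp a'(\tau)$ with $(\mathbf p-a(\tau))\cdot e_3\ge r_0>0$ for all $\mathbf p\in\Omega$.

Views are taken at any $\tau_0<\dots<\tau_{V-1}$. The quadratic form of a subset Hessian is the average, over its views, of

$$Q_x(\tau)=\int_{S^2}W(\tau,\omega)\Big|\int_0^\infty x(a(\tau)+r\omega)\,dr\Big|^2d\omega,\tag{5}$$

where the statistical weight $W\ge0$ is Lipschitz.

*Parallel-beam model.* Images lie in $L^2$ of the unit disc, the view angles are $\pi v/V$, and each ray is weighted by its inverse length. View $v$ then has as its Hessian the orthogonal projection $P_v$ onto functions that are constant along its rays. Subset Hessians are averages of these projections.

Let $\mathcal V_d$ be the $d$-dimensional space of orthogonal polynomials of degree $d-1$. By [15], [16], each $P_v$ preserves $\mathcal V_d$, and in a suitable complex orthonormal basis

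$$[P_v]_{kl}=d^{-1}e^{2\pi i(k-l)v/V},\qquad 0\le k,l<d.\tag{6}$$

In particular, $H=I/d$ on $\mathcal V_d$ for $d\le V$. We write $\mathcal P=\bigoplus_{d\le V}\mathcal V_d$.

## III. Proposed algorithm

### A. OS-LALM with a bank of split gradients

Let $\Delta$ denote the backward difference in $t$. In (2), $g$ is the output of the filter $\rho/(\rho+\Delta)$, and the search direction is $2g_t-g_{t-1}$. The phase lag of this filter comes very close to $\pi/2$, so some oscillations are barely damped. Following Bode's constant-phase design [17], we raise the filter to a power slightly below one.

Suppose that $H\succeq\mu I$ with $\mu>0$, and put

$$\rho=\sqrt\mu,\qquad \zeta=1/\ln(e^2/\mu),\qquad \eta=c_1\zeta,$$

where $c_1$ is a small absolute constant.

**Lemma 1.** *There are $O(\zeta^{-2})$ numbers $\rho_i\ge\rho$ and positive weights $\alpha_i$ with sum one such that $K(z)=\sum_i\alpha_i\rho_i/(\rho_i+z)$ satisfies*

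$$|K(z)|\asymp\rho/|\rho+z|,\qquad |\arg K(z)|\le\pi/2-\zeta$$

*whenever $\operatorname{Re}z\ge-\rho/2$ and $|z|\le3$.*

A *stage* starts from an image $\tilde x$. It sets $x_0=\tilde x$, initializes $g_{-1}$, $g_0$ and every $g^i_0$ to $\nabla\ell(\tilde x)$, and iterates

$$\begin{cases}
x_{t}=\operatorname{prox}_{(\eta/\rho)h}\big(x_{t-1}-(\eta/\rho)(2g_{t-1}-g_{t-2})\big)\\[2pt]
G_t=\nabla\ell(\tilde x)+H_t(x_t-\tilde x)\\[2pt]
g^i_t=(\rho_iG_t+g^i_{t-1})/(1+\rho_i),\qquad g_t=\sum_i\alpha_ig^i_t .
\end{cases}\tag{7}$$

The second line is the anchored gradient of [18]. An update costs one forward/back-projection of a subset, one proximal mapping, and $O(\zeta^{-2})$ vector operations.

### B. Convergence properties

**Theorem 1.** *Consider (1) with any closed, proper and convex $h$, and with $\mu I\preceq H\preceq I$. If $\delta\le c\zeta^2\sqrt\mu$, then a stage of $T=\lceil C\zeta^{-3}\mu^{-1/2}\rceil$ updates gives*

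$$\|x_T-\hat x\|\le\tfrac12\|\tilde x-\hat x\|.$$

Repeated stages converge to the exact minimizer. Apart from logarithms, each subset update is worth one full iteration of a fast gradient method. The imbalance may be nearly $\sqrt\mu$, which is much larger than the smallest eigenvalue $\mu$.

Without strong convexity, we use stages to solve the subproblems of an accelerated proximal-point method [19], [20].

**Corollary 1.** *Let $M\ge2$, $H\preceq I$, and $\delta\le c/(M\log^2(2M))$. After work equivalent to $k\ge C\log^4(2M)$ passes, this deterministic algorithm returns an image $x$ with*

$$\Psi(x)-\Psi(\hat x)\le \frac{C\log^8(Mk)\,\|x_0-\hat x\|^2}{(Mk)^2}.\tag{8}$$

## IV. Number of subsets

### A. The square-root law

**Theorem 2.** *In bit-reversal order, $\delta\le4/s$ in the parallel-beam model, and $\delta\le C_0\log(2M)/s$ in the cone-beam model. The constant $C_0$ depends only on $\Omega$, the source curve and $W$. Consequently, in both models, (8) holds for every regularizer whenever*

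$$2\le M\le c_0\sqrt V/\log^{3/2}V,$$

*where $c_0>0$ is independent of $V$ and of the image space.*

The largest permitted $M$ gives an error of $\tilde O(1/(Vk^2))$. To show that this is optimal, call an algorithm a *span algorithm* if it starts at zero and all its query points and outputs are linear combinations of previously computed single-view gradients and proximal points of $h$. It may select views adaptively or at random, and proximal mappings are free.

**Theorem 3.** *For every $V$ and $k$, the parallel-beam model has an instance of (1), with $\hat x\ne0$, on which every span algorithm that evaluates at most $kV$ single-view gradients returns an $x$ with*

$$\Psi(x)-\Psi(\hat x)\ge\frac{\|\hat x\|^2}{16V(2k+1)^2}.$$

### B. The original OS-LALM

For the rest of this section, we use the parallel-beam model on $\mathcal P$. We allow regularizers $h(x)=\frac12\sum_d\beta_d\|x^{(d)}\|^2$, where $x^{(d)}$ is the component in $\mathcal V_d$ and $\beta_d\ge0$. These include the ridge penalty and the roughness penalty $\int|\nabla x|^2-(\mathbf p\cdot\nabla x)^2$.

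One pass is then an affine map of the state. We call the iteration *stable* if the spectral radius of its linear part is below one, and *unstable* if it exceeds one. A stable iteration converges to a unique limit cycle.

Put $\lambda=1/d$, $b=\rho+\beta_d/\rho$, and

$$r_d=\min\{b+\lambda,\ (\beta_d+\lambda)/b\}.$$

For $M=1$, the spectral radius on $\mathcal V_d$ is $1-\Theta(r_d)$.

**Theorem 4.** *Let $M\le c\sqrt V$.*

*(a) In a Diophantine order, for every $\rho\in(0,1]$ and all $\beta_d\ge0$, one pass of (2) has spectral radius at most $(1-cr_d)^M$ on $\mathcal V_d$. The same holds in sequential order if $M\le cV^{1/3}$.*

*(b) Let $h=0$ and use the continuation (3). In a Diophantine order, any two runs on the same data satisfy*

$$\|x_{Mk}-x'_{Mk}\|_H^2\le \frac{C\|x_0-x_0'\|^2}{(Mk)^2}\qquad(k\ge1).$$

*In bit-reversal order, this holds with an additional factor $\exp(CkM^2/V)$.*

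For consistent data, $x'_t\equiv\hat x$ is a run, so (b) bounds the objective error. This proves the $M^2$ acceleration of downward continuation without logarithmic loss. It lasts for at least order $V/M^2$ passes in bit-reversal order, and indefinitely in a Diophantine order.

### C. Resonance

**Theorem 5.** *Let $M\ge2$, and let $h=0$ except in (b).*

*(a) In every order, OS-LALM is unstable if*

$$s<\frac1{2\rho}\tanh\Big(\frac M2\ln(1+\rho)\Big).$$

*In particular, it is unstable for all small $\rho$ if $M>2\sqrt V$.*

*The following statements hold for all sufficiently small $\rho$.*

*(b) If $M\ge\pi V^{1/3}+C$, then in every order OS+momentum is unstable for some ridge penalty. Under the same condition, OS-LALM is unstable when $h$ is the indicator of a suitable line.*

*(c) If $M^3>\pi^2V/2$, OS-LALM is unstable in sequential order.*

*(d) If $M^2>12s+1$ and each pass uses a fresh uniformly random order, the mean of the OS-LALM state grows exponentially for some initial state.*

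*(e) If $M\ge3$ and subsets are drawn independently and uniformly, its second moment grows exponentially for some initial state.*

Thus, with ridge regularization, OS-LALM tolerates order $V^{1/2}$ subsets, while OS+momentum tolerates at most order $V^{1/3}$. The advantage was tentatively attributed in [4] to low-pass filtering. In this model it comes from the regularizer: the two methods have the same limit as $\rho\to0$ when $h=0$, but OS-LALM turns the penalty $\beta_d$ into damping $\beta_d/\rho$.

For $V=984$, the leading terms in (a)–(d) are about 63, 31, 17 and 23. The 984-view experiment in [4], with a different geometry, used $M=24$.

## V. Conclusion

In CT, the $M^2$ acceleration can be obtained up to about $\sqrt V$ subsets, in a fixed order, with exact convergence and any convex regularizer. In the parallel-beam model, no span algorithm obtains it further. The original OS-LALM reaches this scale for the quadratic regularizers considered, provided that its order avoids resonance.

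Theorem 1 applies to any system matrix and weights. Our estimates of $\delta$, however, assume a continuous detector and regular weights. We have not optimized the logarithms or tested (7) on scanner data. The stability threshold of (2) in bit-reversal order as $\rho\to0$ remains open.

## References

[1] H. M. Hudson and R. S. Larkin, *IEEE Trans. Med. Imag.*, vol. 13, 1994.

[2] H. Erdoğan and J. A. Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, 1999.

[3] D. Kim, S. Ramani, and J. A. Fessler, "Combining ordered subsets and momentum for accelerated X-ray CT image reconstruction," *IEEE Trans. Med. Imag.*, vol. 34, 2015.

[4] H. Nien and J. A. Fessler, "Fast X-ray CT image reconstruction using the linearized augmented Lagrangian method with ordered subsets," arXiv:1402.4381.

[5] S. Ahn and J. A. Fessler, *IEEE Trans. Med. Imag.*, vol. 22, 2003.

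[6] O. Devolder, F. Glineur, and Y. Nesterov, *Math. Program.*, vol. 146, 2014.

[7] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643.

[8] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari, *NeurIPS*, 2022.

[9] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, vol. 171, 2018.

[10] Z. Allen-Zhu, "Katyusha," *STOC*, 2017.

[11] K. Banman *et al.*, "Resonance in weight space," *ICLR*, 2022.

[12] Y. Lu, W. Guo, and C. De Sa, "GraB," *NeurIPS*, 2022.

[13] G. T. Herman and L. B. Meyer, *IEEE Trans. Med. Imag.*, vol. 12, 1993.

[14] T. Köhler, "A projection access scheme for iterative reconstruction based on the golden section," *IEEE Nucl. Sci. Symp.*, 2004.

[15] B. F. Logan and L. A. Shepp, *Duke Math. J.*, vol. 42, 1975.

[16] C. Hamaker and D. C. Solmon, *J. Math. Anal. Appl.*, vol. 62, 1978.

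[17] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, 1945.

[18] R. Johnson and T. Zhang, *NIPS*, 2013.

[19] O. Güler, *SIAM J. Optim.*, vol. 2, 1992.

[20] H. Lin, J. Mairal, and Z. Harchaoui, *NIPS*, 2015.

[21] G. Zames and P. L. Falb, *SIAM J. Control*, vol. 6, 1968.

[22] A. Megretski and A. Rantzer, *IEEE Trans. Autom. Control*, vol. 42, 1997.

[23] L. Lessard, B. Recht, and A. Packard, *SIAM J. Optim.*, vol. 26, 2016.

[24] R. A. Freeman, "Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates," *Amer. Control Conf.*, 2018.

[25] P. Grangeat, in *Mathematical Methods in Tomography*, Lecture Notes in Math. 1497, 1991.

[26] B. Woodworth and N. Srebro, *NIPS*, 2016.

[27] J. R. Glover, *IEEE Trans. Acoust. Speech Signal Process.*, vol. 25, 1977.

[28] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, vol. 8, 1974.

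# Supplementary Material

## S-I. Convergence analysis of the proposed algorithm

### A. Proof of Lemma 1

For $\alpha=1-\zeta\in[\frac12,1)$, the Stieltjes formula gives

$$\Big(\frac{\rho}{\rho+z}\Big)^{\alpha}=\int_1^\infty\frac{\rho r}{\rho r+z}\,d\varpi(r),\qquad d\varpi=\frac{\sin\pi\alpha}{\pi}\frac{dr}{r(r-1)^\alpha}.$$

Setting $z=0$ shows that $\varpi$ is a probability measure. The argument of the left side is at most $(1-\zeta)\pi/2$ in absolute value. Its modulus is $\asymp\rho/|\rho+z|$, because $\rho^{-\zeta}\le\sqrt e$.

Cap $r$ at $(C/(\zeta\rho))^2$, and round it down to a power of $1+c\zeta$. This leaves $O(\zeta^{-2})$ values. Capping moves mass $O(\zeta\rho/C)$. Rounding changes each integrand by a relative amount $O(c\zeta)$, and for fixed $z$ all integrands lie in one quadrant. For suitable $c$ and $C$, the total relative error is at most $\zeta/4$. ∎

### B. Proof of Theorem 1

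We use a Zames–Falb multiplier [21] and the homotopy argument of [22]. Multipliers for exponential rates appear in [23], [24]. Here we choose a multiplier whose modulus cancels that of the filter. Norms and inner products of sequences are those of $\ell^2(\mathbb Z)$.

*Step 1: the error equation.* Let $D$ be the unit delay, $e=\tilde x-\hat x$, and $E_t=H_t-H=S_t-S_{t-1}$, extended periodically. Put $\gamma=c_2\zeta\eta\rho$ with $c_2$ small, and $w=1+\gamma$. In this proof only, set

$$\Delta=1-wD,\quad \Delta_0=1-D,\quad F=(1-\Delta^2)K(\Delta)/\rho,\quad \mathcal L=\Delta+\eta F(H+E).$$

The operator $F$ is strictly causal, and $\|F\|\lesssim1/\rho$. Define

$$\tilde h(x)=(\eta/\rho)\big[h(\hat x+x)-h(\hat x)+\langle\nabla\ell(\hat x),x\rangle\big].$$

Then $\tilde h\ge\tilde h(0)=0$.

Let $u_t=w^t(x_t-\hat x)$ for $t\ge1$, and $u_t=0$ otherwise. The initialization amounts to $G_t=\nabla\ell(\tilde x)$ for all $t\le0$. Hence

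$$G_t-\nabla\ell(\hat x)=w^{-t}H_tu_t-E_te+1_{t\le0}H_te.$$

Put $\tilde e_t=w^{T-|t-T|}e$. Since $K(0)=1$, the optimality condition in (7) reads, for $1\le t\le T$,

$$\mathcal Lu+\xi=f,\qquad \xi_t\in w^t\partial\tilde h(w^{-t}u_t).\tag{9}$$

Here $f=\eta FE\tilde e+f^0$, with

$$f^0=1_{t=1}we-1_{t\ge1}\eta F(1_{t\le0}H_t\tilde e)-1_{t\le0}\eta FE\tilde e.$$

The sequence $f$ vanishes for $t\le0$, where we set $\xi_t=0$. By causality, $f^0$ involves $\tilde e_t$ only for $t\le0$, so $\|f^0\|\lesssim\rho^{-1}\gamma^{-1/2}\|e\|$. We extend $u$ beyond $T$ by (9).

*Step 2: the multiplier.* Let $m$ be the Fourier multiplier $|\rho+\Delta_0|$, and let

$$N=m+\tfrac\zeta4\Delta_0=\sqrt{(1+\rho)^2+1-(1+\rho)(D+D^{-1})}+\tfrac\zeta4(1-D).$$

Expanding the square root gives $N=n_0-\sum_{k\ne0}n_kD^k$ with $n_k\ge0$. The series converges at $D=w^{\pm1}$, and its value there is at least $\rho-2\gamma>0$.

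Suppose that $u,\xi\in\ell^2$ satisfy the inclusion in (9). Put

$$A=\sum_tw^{2t}\tilde h(w^{-t}u_t)\ge0,\qquad B=\sum_tw^{2t}\tilde h^*(w^{-t}\xi_t)\ge0.$$

The Fenchel–Young relations give $\langle u,\xi\rangle=A+B$ and $\langle D^ku,\xi\rangle\le w^kA+w^{-k}B$. Therefore

$$\langle Nu,\xi\rangle\ge0.\tag{10}$$

*Step 3: coercivity.* On the unit circle we have

$$m\ge\max(\rho,|\Delta_0|),\qquad |N|\asymp m\asymp|\rho+\Delta|,\qquad |\arg N|\le\zeta/2.$$

Lemma 1 gives $|NK/\rho|\asymp1$ and $\operatorname{Re}(\bar NK/\rho)\ge c\zeta$. For $\lambda\in[\rho^2,1]$, it follows that

$$\operatorname{Re}\big[\bar N(\Delta+\eta\lambda F)\big]\ge\tfrac\zeta4|\Delta_0|^2-2\gamma m+c\eta\zeta\rho^2-C\eta(|\Delta_0|^2+\gamma^2).$$

Choosing first $c_1$ and then $c_2$ small makes this $\gtrsim\zeta\eta m^2$.

To handle $E$, sum by parts:

$$|\langle\varphi,Ev\rangle|\le\delta\big(\|\Delta_0\varphi\|\|v\|+\|\varphi\|\|\Delta_0v\|\big).\tag{11}$$

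Take $\varphi=F^*Nu$. The multiplier $F^*N$ has norm $O(1)$ and commutes with $\Delta_0$. Thus $|\langle Nu,\eta FEu\rangle|\lesssim(\eta\delta/\rho)\|mu\|^2$. The hypothesis on $\delta$ yields

$$\langle Nu,\mathcal Lu\rangle\ge c\zeta\eta\|mu\|^2\qquad(u\in\ell^2).\tag{12}$$

*Step 4: square summability.* Consider (9) with $\mathcal L+a$ in place of $\mathcal L$, for $a\ge0$ and any $f\in\ell^2$ supported on $t\ge1$. It has a unique causal solution, because each step evaluates a resolvent. Call $a$ *good* if this solution is always in $\ell^2$.

Every $a>\|\mathcal L\|$ is good: pair the equation with a truncation of $u$, and use $\langle u_t,\xi_t\rangle\ge0$. For good $a$, the equation shows that $\xi\in\ell^2$. Then (10), (12) and $\operatorname{Re}N\ge0$ give $\|u\|\le\Gamma\|f\|$, with $\Gamma$ independent of $a$.

By causality, the same bound holds for truncations. A solution for $a-\epsilon$ is a solution for $a$ with input $f+\epsilon u$. Hence $a-\epsilon$ is good if $\epsilon\le\min(a,1/(2\Gamma))$. Finitely many such steps show that $0$ is good.

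*Step 5: conclusion.* We have $\|\tilde e\|\lesssim w^T\gamma^{-1/2}\|e\|$ and $\|\Delta_0\tilde e\|\lesssim\gamma\|\tilde e\|$. Pair (9) with $Nu$, and apply (10)–(12):

$$\zeta\eta\|mu\|\lesssim\eta\delta\|\tilde e\|+\|f^0\|.$$

Also $\|u_T\|^2\le2\|u\|\|\Delta_0u\|\le2\|mu\|^2/\rho$. Since $\gamma\asymp\zeta^2\rho$,

$$\|x_T-\hat x\|\lesssim\Big(\frac{\delta}{\zeta^2\rho}+\frac{w^{-T}}{\zeta^4\rho^2}\Big)\|e\|.$$

The stated choices of $\delta$ and $T$ give the factor $1/2$. ∎

### C. Proof of Corollary 1

Here $j$ counts outer iterations. Let $\mu=M^{-2}$, $v_0=x_0$, $\theta_j=2/(j+1)$ and $\epsilon_j=1/(3j^2)$. At iteration $j$, put

$$z=(1-\theta_j)x_{j-1}+\theta_jv_{j-1},\qquad \Phi=\Psi+\tfrac\mu2\|\cdot-z\|^2.$$

Let $p$ minimize $\Phi$, and let $r=\|z-p\|$.

Theorem 1 applies to $\Phi/(1+\mu)$. Starting at $z$, run $O(\log(jM))$ stages and then one full proximal-gradient step. That step turns a point $x$ into one with $\Phi$-error at most $\|x-p\|^2$. The result $x_j$ therefore satisfies

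$$\Phi(x_j)-\Phi(p)\le\tfrac\mu2\epsilon_j^2r^2,\qquad \|x_j-p\|\le\epsilon_jr.$$

Set $v_j=x_{j-1}+(x_j-x_{j-1})/\theta_j$.

For any $u$, we have $\Phi(p)\le\Phi(u)-\frac\mu2\|u-p\|^2$ and $\|u-p\|^2\ge\|u-x_j\|^2/(1+\epsilon_j)-\epsilon_jr^2$. Moreover, $\|x_j-z\|\ge(1-\epsilon_j)r$. Since $\epsilon_j\le1/3$, these inequalities give

$$\Psi(x_j)+\frac{\mu\|u-x_j\|^2}{2(1+\epsilon_j)}\le\Psi(u)+\frac\mu2\|u-z\|^2.$$

Take $u=(1-\theta_j)x_{j-1}+\theta_j\hat x$. Then

$$\mathcal E_j\triangleq\theta_j^{-2}\big(\Psi(x_j)-\Psi(\hat x)\big)+\tfrac\mu2\|v_j-\hat x\|^2\le(1+\epsilon_j)\mathcal E_{j-1},$$

where $\mathcal E_0=\frac\mu2\|x_0-\hat x\|^2$. Thus the error is $O(\|x_0-\hat x\|^2/(Mj)^2)$. A stage costs $O(\log^3(2M))$ passes, so $k$ passes allow $j\gtrsim k/\log^4(Mk)$ outer iterations. ∎

## S-II. The square-root law

### A. Proof of Theorem 2

*Parallel beam.* By (6), each $\mathcal V_d$ splits into *blocks* indexed by $k\bmod s$. On a block of dimension $q$, with $\lambda=1/d$,

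$$H_t=\lambda\,\phi_t\phi_t^*,\qquad \phi_t=\big(e^{2\pi ij\sigma(t)/M}\big)_{0\le j<q}.\tag{13}$$

If $q=1$, then $S_t=0$. Otherwise $d>(q-1)s$, so

$$q\lambda\le2/s.\tag{14}$$

Let $B$ be the smallest power of two that is at least $\min(q,M)$. An aligned run of $B$ values of $\sigma$ is a coset of $(M/B)\mathbb Z$ modulo $M$. The Hessians in the run therefore sum to $BH$, whose norm is at most $2q\lambda$. Each $S_t$ is a difference of two matrices lying between $0$ and $BH$. Thus $\delta\le4/s$.

*Cone beam.* Constants in this part may depend on the scanner. We first show that

$$\int|Q_x'(\tau)|\,d\tau\lesssim\|x\|^2\qquad(x\in C_c^\infty(\Omega)).\tag{15}$$

Fix $\tau$, and use orthonormal axes with $e_1=a'(\tau)$ and the given $e_3$. Define the flat-detector projection and a seminorm by

$$v_x(y)=\int_0^\infty x\big(a+r(y_1,y_2,1)\big)dr,\qquad [v]^2=\int|\omega_1||\hat v(\omega)|^2d\omega.$$

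The support of $v_x$ is uniformly bounded, and $\|v_x\|\lesssim\|x\|$.

Let $\chi_\tau(\mathbf p)=1/((\mathbf p-a)\cdot e_3)$ on $\Omega$. Then $v_{\partial_1x}=\partial_{y_1}v_{\chi_\tau x}$. Differentiate (5), and then change variables to the detector:

$$Q_x'(\tau)=O(\|x\|^2)+2\int\tilde Wv_x\,\partial_{y_1}v_{\chi_\tau x}\,dy,$$

where $\tilde W=W/\sqrt{1+|y|^2}$ is bounded and Lipschitz. Multiplication by such a function is bounded on $H^{1/2}$ in $y_1$. Therefore

$$|Q_x'|\lesssim\|x\|^2+[v_x]^2+[v_{\chi_\tau x}]^2.\tag{16}$$

Let $R_2$ and $R_3$ be the line and plane Radon transforms, and let a prime denote the derivative in the offset. For $n=(\cos\varphi,\sin\varphi,-t)/\sqrt{1+t^2}$, Grangeat's identity [25] reads

$$(R_2v_x)'(\varphi,t)=(1+t^2)^{-1}(R_3x)'(n,n\cdot a).$$

We have $dn=(1+t^2)^{-3/2}dt\,d\varphi$ and $|n\cdot a'|=|\cos\varphi|/\sqrt{1+t^2}$. By the Fourier slice theorem,

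$$[v_x]^2\asymp\iint|\cos\varphi|\,|(R_2v_x)'|^2dt\,d\varphi\asymp\int_{S^2}|n\cdot a'|\,|(R_3x)'(n,n\cdot a)|^2dn.$$

Integrate in $\tau$, and substitute the offset $n\cdot a(\tau)$ for $\tau$. The Jacobian is $|n\cdot a'|$, and the multiplicity is at most $K_0$. Hence

$$\int[v_x]^2d\tau\lesssim K_0\|(R_3x)'\|^2\lesssim\|x\|^2.$$

The functions $\chi_\tau$ have uniformly smooth periodic extensions to a box containing $\Omega$. Their Fourier coefficients satisfy $\sum_k\sup_\tau|\hat\chi_\tau(k)|<\infty$. Apply the last bound to each modulation of $x$, and use Minkowski's inequality. This gives the same bound for $v_{\chi_\tau x}$, and (15) follows from (16).

Let $q_m=\langle x,\nabla^2\ell_m\,x\rangle$. By (15), $\sum_{m<M-1}|q_{m+1}-q_m|\lesssim\|x\|^2/s$. This extends to all $x\in L^2(\Omega)$ by density.

Splitting $\{0,\dots,t\}$ into aligned dyadic runs shows that

$$\big|\#\{u\le t:\sigma(u)\le m\}-(t+1)(m+1)/M\big|\le\log_2(2M).$$

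Summation by parts in $m$ now gives $|\langle x,S_tx\rangle|\lesssim\|x\|^2\log(2M)/s$. Since $S_t$ is symmetric, this bounds $\delta$. The final assertion follows from Corollary 1 and $s=V/M$. ∎

### B. Proof of Theorem 3

We realize the chains of [9], [26] inside the Radon transform. Put $K=2k+1$.

By (6), the $P_v$ are mutually orthogonal rank-one projections on $\mathcal V_{iV}$. Let $r_{v,i}$, for $1\le i\le K$, be real unit vectors in their ranges. The common null space of the $P_v$ is infinite-dimensional, so we can choose orthonormal vectors $n_{v,i}$ in it. Set

$$e_{v,2i-1}=(n_{v,i}+r_{v,i})/\sqrt2,\qquad e_{v,2i}=(n_{v,i}-r_{v,i})/\sqrt2.$$

With zero data, on the span of these vectors,

$$\ell(x)=\frac1{4V}\sum_{v,i}(x_{v,2i-1}-x_{v,2i})^2.$$

Let $h$ be the indicator of the points in this span with $x_{v,1}=1$ and $x_{v,2i}=x_{v,2i+1}$ for $i<K$. The minimizer has all coordinates equal to one. Thus $\Psi(\hat x)=0$ and $\|\hat x\|^2=2KV$.

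By induction, after $j$ gradients of view $v$, only the first $2j+1$ coordinates of chain $v$ can be nonzero. At least $V/2$ views are used at most $2k$ times, and their chains end in zero. At a feasible point, each such chain contributes at least $1/(4VK)$, by Cauchy–Schwarz. Hence $\Psi(x)\ge1/(8K)$. ∎

## S-III. Analysis of the original OS-LALM

### A. Proof of Theorem 4(a)

Work on a block (13). Here $q\le M$ and $H=\lambda I$. Put $a=\beta_d/\rho$, $b=a+\rho$ and $e=a\rho+\lambda$. The homogeneous part of (2) gives

$$(\Delta+a)(\Delta+\rho)x+(1-\Delta^2)(H_tx_t)=0.\tag{17}$$

If $q=1$, a mode $z^t$ has $\Delta=1-1/z$ and $(1-\lambda)\Delta^2+b\Delta+e=0$. The quadratic formula gives spectral radius $1-\Theta(r_d)$. Now let $q\ge2$.

*Step 1: arithmetic.* Put $\theta_j=2\pi j\nu/M$, and let $d_{jk}$ be the distance between $\theta_j$ and $\theta_k$ on the circle. We claim that

$$d_{jk}\ge1/n\quad(j\ne k),\qquad \Big|\sum_{k\ne j}\cot\frac{\theta_j-\theta_k}2\Big|\le n,\tag{18}$$

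with $n=Cq$ in a Diophantine order and $n=CM\log(2q)$ in sequential order. The sequential case follows by summing a harmonic series.

In the Diophantine case, $k\nu/M$ is at distance at least $1/(7k)$ from the integers for $1\le k<M$. It remains to show that $\sum_{k=1}^K\cot(\pi k\nu/M)=O(K)$ for $K<M$.

Let $B\in(K/6,K]$ be the largest convergent denominator not exceeding $K$. The last $B$ points $k\nu/M$ lie within $1/B$ of distinct points of a translated grid of spacing $1/B$. Clip $\cot(\pi\,\cdot)$ at $\pm7K$. This changes none of the terms, and the clipped function has mean zero and variation $O(K)$. The last $B$ terms therefore sum to $O(K)$. Induction on the remaining $K-B\le5K/6$ terms proves the claim.

By (14), $\epsilon\triangleq n\sqrt\lambda$ is $O(\sqrt{M/s})$ in a Diophantine order and $O(M/\sqrt s)$ in sequential order. The hypotheses make $\epsilon$ smaller than any required absolute constant.

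*Step 2: the characteristic equation.* As for adaptive filters with sinusoidal inputs [27], the system is time-invariant in a rotating frame. Its modes have the form $x_{k,t}=e^{i\theta_kt}z^t\xi_k$. On coordinate $k$, the operator $\Delta$ acts as $\Delta_k=1-e^{-i\theta_k}/z$.

Suppose that a mode has $|z|>1-c'r_d$, where $c'$ is small. Let $\theta_j$ be nearest to $-\arg z$. Then $|\Delta_k|\gtrsim d_{jk}$ for $k\ne j$. Also

$$\operatorname{Re}\Delta_k\ge-2c'r_d,\qquad r_d\lesssim\min(a,\rho)+\sqrt\lambda.$$

These bounds imply $|\Delta_k+a|\gtrsim d_{jk}$ and $|\Delta_k+\rho|\gtrsim d_{jk}$. Thus

$$R\triangleq\lambda\sum_{k\ne j}\frac{1-\Delta_k^2}{(\Delta_k+a)(\Delta_k+\rho)}=O(\epsilon^2).$$

Eliminating the coordinates $k\ne j$ from (17) gives

$$(1-\tilde\lambda)\Delta_j^2+b\Delta_j+a\rho+\tilde\lambda=0,\qquad \tilde\lambda=\lambda/(1+R).\tag{19}$$

*Step 3: the roots.* Put $u=\operatorname{Re}\Delta_j$. We show that $|z|^{-2}-1=|\Delta_j|^2-2u\gtrsim r_d$, with a constant independent of $c'$. This is a contradiction for small $c'$.

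If $b^2\ge100e$, the roots of (19) are relatively close to $-b$ and $-e/b$. Hence $-u\gtrsim e/b\ge r_d$.

Otherwise, $e\le b+1$ implies $e\lesssim1$, and $|\Delta_j|\asymp\sqrt e$. Divide (19) by $\Delta_j$ and take real parts:

$$-\Gamma u=b+O(\sqrt\lambda\,|\operatorname{Im}R|),\qquad \Gamma\asymp1.\tag{20}$$

If $b\ge\sqrt\lambda$, this gives $-u\gtrsim b\gtrsim r_d$.

If $b<\sqrt\lambda$, then $|\Delta_j|\asymp\sqrt\lambda$. We use

$$\frac1{(1-e^{i\psi})^2}=\frac12-\frac1{4\sin^2(\psi/2)}+\frac i2\cot\frac\psi2.\tag{21}$$

Each fraction in $R$ equals $\Delta_k^{-2}-1+O(b/d_{jk}^3)$, and $\Delta_k=1-e^{i(\theta_j-\theta_k)}(1-\Delta_j)$. The factor $1-\Delta_j$ has argument $O(\sqrt\lambda)$ and modulus $1+O(|u|+\lambda)$. By (18) and (21),

$$|\operatorname{Im}R|\lesssim\lambda\big(n+\sqrt\lambda\,n^2+(b+|u|+\lambda)n^3\big).$$

The error in (20) is therefore $O(\epsilon(b+|u|+\lambda))$. Hence $-u\ge cb-C\epsilon\lambda$, and $|\Delta_j|^2-2u\gtrsim b+\lambda\ge r_d$. ∎

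### B. Proof of Theorem 4(b)

We use the following inequality from [28]. If the $\theta_j$ are $1/n$-separated on the circle, the matrix with zero diagonal and off-diagonal entries $\csc((\theta_j-\theta_k)/2)$ has norm $O(n)$.

Summing the geometric series in (4) and applying this inequality gives $\delta\lesssim1/s$ in a Diophantine order. Theorem 2 gives the same bound in bit-reversal order. In both cases, $\delta/\sqrt\lambda\lesssim M/\sqrt V$ is small.

Let $x_t$ now denote the difference of the two runs on one block. Put $y_t=x_t-H_tx_t$, $v_t=(\rho_t^{-1}-1)g_t$ and $p=(\pi-1)/2>1$. From (2) and (3), for $t\ge2$,

$$x_t=y_{t-1}-v_{t-1},\qquad v_t=\big(1-2p/t+O(t^{-2})\big)v_{t-1}+\big(1+O(1/t)\big)H_tx_t.\tag{22}$$

The limiting recursion is

$$x_t=y_{t-1}-v_{t-1},\qquad y_t=x_t-H_tx_t,\qquad v_t=v_{t-1}+H_tx_t.\tag{23}$$

Fix a small absolute constant $\lambda_0$. Since $s\ge c^{-2}$, blocks with $\lambda>\lambda_0$ have $q=1$. There are only finitely many such scalar systems. They decay exponentially, because (23) then has spectral radius $\sqrt{1-\lambda}$. Assume from now on that $\lambda\le\lambda_0$, and use the energy norm $(\|y\|^2+\|v\|^2/\lambda)^{1/2}$.

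*Step 1: propagators of (23).* We show that their norms over $t$ steps are $O(e^{Ct/s})$ in both orders, and $O(1)$ in a Diophantine order.

Put $\lambda'=\lambda/(1-q\lambda)$ and $S'_t=(\lambda'/\lambda)S_t$. Then $H_tx_t=\lambda'\phi_t\phi_t^*y_t$. With $\tilde v_t=v_t-S_t'y_t$, recursion (23) becomes

$$\Delta y_t=-\tilde v_t-S'_ty_t,\qquad \Delta\tilde v_t=\lambda'y_t+S'_{t-1}(\tilde v_t+S'_ty_t).$$

In the coordinates $(y,\tilde v/\sqrt{\lambda'})$, each step inverts $I+J+O(\delta)$, where $J$ is skew-adjoint. Its norm is at most $1+O(\delta)$. This proves the first bound. It also proves the second when $q=1$, since then $S'_t=0$.

For a Diophantine order and $q\ge2$, take $a=\rho=0$ in (19). Rouché's theorem gives a root in each disc $|\Delta_j\mp i\sqrt\lambda|<\epsilon\sqrt\lambda$. These are all $2q$ eigenvalues. Step 3 of the preceding proof places them inside the unit circle.

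In the coordinates $(y,v/\sqrt\lambda)$, component $k$ of the corresponding eigenvector is $(-\kappa_k^2,\kappa_k)$, where $\kappa_k=\sqrt\lambda/\Delta_k$. For $k=j$, this is $(1,\mp i)+O(\epsilon)$. For $k\ne j$,

$$\kappa_k=\frac{\sqrt\lambda}{1-e^{i(\theta_j-\theta_k)}}+O(\lambda/d_{jk}^2).$$

The cosecant inequality bounds the matrix of leading terms by $O(\epsilon)$. Row and column sums bound the remaining terms by $O(\epsilon^2)$. The eigenvector matrix is thus within $O(\epsilon)$ of $\sqrt2$ times a unitary matrix, which proves the second bound.

*Step 2: times $t\le t_0=\lceil\lambda^{-1/2}\rceil$.* Unrolling (2) gives $v_t=\sum_{u\le t}c_{t,u}H_ux_u$, with

$$0\le c_{t,u}\lesssim\big((u+1)/(t+1)\big)^{\pi-1}\le1.$$

The $H_u$ are positive semidefinite, and $\|\sum_{u\le t_0}H_u\|\le(t_0+1)\lambda+\delta\lesssim\sqrt\lambda$. Let $J_t=\|x_0\|+\sum_{u=1}^t\|x_u-x_{u-1}\|$. Summation by parts gives $\|v_t\|\lesssim\sqrt\lambda J_t$, and also $\|H_tx_t\|\lesssim\sqrt\lambda J_t$.

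Hence $J_{t+1}\le(1+C\sqrt\lambda)J_t$. Both $\|x_t\|$ and the energy norm are $O(\|x_0\|)$ up to time $t_0$.

*Step 3: times $t\ge t_0$.* Substitute $\hat y_t=t^py_t$ and $\hat v_t=t^p(v_t-py_t/t)$ in (22). The damping terms of order $1/t$ cancel. The resulting step differs from (23), in the energy norm, by

$$O\Big(\frac{\sqrt\lambda+\delta/\sqrt\lambda}{t}+\frac1{t^2\sqrt\lambda}\Big).$$

The second term has a bounded sum over $t\ge t_0$, and the numerator of the first is as small as required. By Step 1 and Gronwall's inequality, the new state grows by at most $C(t/t_0)^{p-1}$. Hence $\|x_t\|\lesssim(t_0/t)\|x_0\|$. In bit-reversal order, these bounds carry the additional factor $e^{Ct/s}$.

Steps 2 and 3 give $\lambda\|x_t\|^2\lesssim\|x_0\|^2/t^2$, with the corresponding factor in bit-reversal order. Sum over the blocks and set $t=Mk$. ∎

### C. Proof of Theorem 5

On $\mathcal V_V$, the $P_v$ are mutually orthogonal rank-one projections. The range of one of them is invariant under all subset Hessians. On this line, $H_t$ equals $1/s$ when the subset containing that view is used, and zero otherwise. We call it the *kicked mode*.

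*(a)* By (17), a unit gradient impulse changes $x$ after $j\ge1$ steps by $-k_j$, where

$$k_j=\rho^{-1}\big(1-(1-\rho)(1+\rho)^{-j}\big).$$

A number $z$ with $|z|>1$ is a one-pass eigenvalue of the kicked mode if

$$f(z)\triangleq1+s^{-1}\sum_{l\ge1}k_{lM}z^{-l}=0.$$

Summing the geometric series and continuing to $z=-1$ gives

$$f(-1)=1-\frac1s\Big[\frac1{2\rho}\tanh\Big(\frac M2\ln(1+\rho)\Big)+\frac1{1+(1+\rho)^M}\Big]<0.$$

Since $f(-\infty)=1$, there is a root below $-1$.

For the remaining parts, note that both algorithms with $h=0$ tend to (23) as $\rho\to0$. By continuity of the spectral radius, it suffices to treat (23). For a constant scalar Hessian $\sin^2\varphi$, its impulse response is

$$k_j=\cos^{j-2}\varphi\,\frac{\sin((j+1)\varphi)}{\sin\varphi}.\tag{24}$$

*(b)* With ridge parameter $\tan^2\varphi$, OS+momentum on the kicked mode is the unregularized method with Hessian $\sin^2\varphi+H_t\cos^2\varphi$. The same scalar Hessian arises for OS-LALM constrained to the line through $e_1\sin\varphi+e_2\cos\varphi$, where $e_1$ is the normalized constant image and $e_2$ is the normalized kicked mode.

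Put $w=-\cos^M\!\varphi\,e^{iM\varphi}$. The calculation in (a), now with (24), gives

$$f(-1)=1+\frac1{s\sin\varphi}\operatorname{Im}\frac{e^{i\varphi}w}{1-w}.$$

Choose $\varphi=\pi/M-\pi^2/(2M^2)$. Then $1/w=1+\pi^2(1+i)/(2M)+O(M^{-2})$, and

$$f(-1)=1-\frac{M^3}{\pi^3V}\big(1+O(1/M)\big)<0.$$

Again there is a root below $-1$.

*(c)* The space $\mathcal V_{s+1}$ contains a block with $q=2$. Look for a mode with $\Delta_{0},\Delta_1=1-e^{\pm i\pi/M}/r$ and $r>1$. The characteristic function $1+\lambda\sum_k(\Delta_k^{-2}-1)$ is real and tends to one as $r\to\infty$. By (21), its value at $r=1$ is

$$\lambda\Big(s-\frac1{2\sin^2(\pi/2M)}\Big)\le\lambda\Big(s-\frac{2M^2}{\pi^2}\Big)<0.$$

It therefore has a root with $|z|=r>1$.

*(d)* If the kick occurs at position $U\in\{1,\dots,M\}$, one pass of (23) has the matrix

$$T_U=\begin{pmatrix}1-(M+1-U)/s&-M+U(M+1-U)/s\\ 1/s&1-U/s\end{pmatrix},\qquad \det T_U=1-\frac1s.$$

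For uniform $U$,

$$\det\mathbb ET_U=1-\frac1s+\frac{\operatorname{Var}U}{s^2}=1-\frac1s+\frac{M^2-1}{12s^2}>1.$$

The passes are independent, so the mean state evolves by $\mathbb ET_U$. This matrix has an eigenvalue outside the unit circle.

*(e)* On the kicked mode, $H_t$ has mean $\lambda=1/V$ and variance $\lambda^2(M-1)$. Use (24) with $\sin^2\varphi=\lambda$. By independence,

$$\mathbb Ex_t^2=(\mathbb Ex_t)^2+\lambda^2(M-1)\sum_{u<t}k_{t-u}^2\,\mathbb Ex_u^2.$$

Summing geometric series gives

$$\sum_{j\ge0}(1-\lambda)^j\sin^2(j\varphi)=\frac12\Big(\frac1\lambda-\frac{3-2\lambda}{4-3\lambda}\Big)\ge\frac{1-\lambda}{2\lambda}.$$

Since $\lambda\le1/3$, it follows that

$$\sum_{j\ge1}k_j^2\ge\frac{1-2\lambda^2}{2\lambda^2(1-\lambda)^2}>\frac1{2\lambda^2}.$$

For $M\ge3$, the kernel of this renewal equation has total mass greater than one. Its nonzero solutions grow exponentially. ∎
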